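# Stable Aggregation Rules in Preference Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preference game with local aggregation, each agent responds to a summary of her neighbors' strategies. On an undirected network, a pure Nash equilibrium exists if nothing is summarized. We ask how much a summary can discard without losing this guarantee.

We consider a finite metric space of strategies, stubborn agents whose preferred strategies lie in any metric extension of it, and anonymous aggregation rules that are unanimous and continuous at consensus. If the space embeds in a line, the median guarantees an equilibrium. On every other space, we prove that such a rule guarantees an equilibrium only if it reproduces the full-information incentives exactly. For a fixed modulus of continuity at consensus, guaranteeing an $\varepsilon$-equilibrium on these spaces takes $r\log_2(1/\varepsilon)-O(1)$ bits per summary, where $r$ is a rank determined by the metric. A Lipschitz-at-consensus rule matches this bound. We also determine the parameters for which the $k$-approval voting game of Fanelli and Fotakis always has a pure equilibrium.

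## 1 Introduction

Discrete preference games [CKO18] describe agents who balance an innate preference against agreement with their neighbors. Agent $i$ has a preferred strategy $s_i$, chooses $z_i$ from a finite metric space $(Z,d)$, and pays
$$\alpha\, d(s_i,z_i)+(1-\alpha)\sum_{j\ne i}w_{ij}\,d(z_i,z_j).$$
On undirected networks these are potential games, so they have pure Nash equilibria.

Fanelli and Fotakis [FF20] argued that an agent rarely sees all her neighbors' strategies. In their *preference games with local aggregation*, she receives one aggregate strategy, such as the Fréchet median, and her distance to it replaces the sum above. They also allow $s_i$ to lie in a universe $U$ larger than $Z$. For exact metrics, they prove that an equilibrium exists if $\alpha\le 1/2$ or if every $s_i$ lies in $Z$. They leave open the case of stubborn agents ($\alpha>1/2$) with preferences outside $Z$, as well as existence in their $k$-approval voting game.

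**Motivation.** A platform or a pollster can choose its aggregation function. It may round, ignore small minorities, favor a status quo, or randomize. Which of these choices keep the guarantee that the game had before aggregation?

Directed influence can destroy equilibria even without aggregation [LBN+19]. We therefore ask the question on undirected networks, where any failure is caused by the summary itself.

**Anonymous Aggregation Rules: The Model.** A *rule* maps the weighted distribution of an agent's neighbors' strategies to a report. It is anonymous, in that it sees only this distribution. Reports may lie outside $Z$, an extension suggested in [FF20], and may be random.

A rule is *tolerant* if, as the neighbors approach consensus on $z$, the effect of the report approaches that of reporting $z$. The Fréchet median and mean are tolerant. We assume no neutrality, no monotonicity, and no continuity away from consensus. A rule is *stable* if every game on an undirected network has a pure equilibrium. It is *lossless* if it gives every agent the same cost differences as full information.

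**Contribution.** Fix $\alpha\in(1/2,1)$. In Sections 3–5, $Z$ is a finite metric space, preferred strategies may lie in any metric extension of $Z$, and weights are rational.

In Section 3 we observe that lossless rules are stable, and that the median is stable when $Z$ embeds isometrically in the real line. Section 4 proves our main result: **if $Z$ does not embed in the line, every stable tolerant rule is lossless** (Theorem 1). Every other tolerant rule fails on a network with symmetric, doubly stochastic weights. In particular, a stable tolerant rule with reports in $Z$ exists if and only if $Z$ embeds in the line. Tolerance cannot be dropped (Proposition 3).

In Section 5 we make this quantitative. If $Z$ does not embed in the line and the modulus of tolerance is fixed, guaranteeing an additive $\varepsilon$-equilibrium takes $\Omega(\varepsilon^{-r})$ distinct reports. With a linear modulus, $O(\varepsilon^{-r})$ reports suffice (Theorem 2). The exponent $r$ is $m-1$ for $m$ equidistant alternatives, $m$ for $m$ binary issues, and $\binom m2$ for rankings of $m$ items under the Kendall distance.

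Section 6 treats the $k$-approval voting game, with the universe and distance of [FF20]. For $m\ge3$ candidates and $1\le k<m$, every anonymous unanimous rule that reports a ballot fails on the unweighted 4-cycle (Theorem 3). Tolerance is not needed here. For the Fréchet median, and over all $\alpha\in[0,1]$, an equilibrium is guaranteed exactly when $m=2$, $\alpha\le1/2$ or $\alpha=1$ (Theorem 4).

The difficulty in Theorem 1 is that influence travels both ways along every edge. An agent copies a much stronger tie, so a binary signal can be sent along a path of decreasing tie strengths. Off the line, such a path can negate the signal. To close the path into a cycle, one must also send the signal from weak ties to strong ones. A stable rule must forbid this amplification, and we show that this forces it to be linear.

**Other Related Work.** Lolakapuri et al. [LBN+19] give a directed discrete preference game without equilibrium, on a particular six-point metric. We borrow their use of two-strategy agents on a cycle, supported by auxiliary agents with fixed strategies. Equilibrium computation without aggregation is studied in [LBN+19, IK22]. Hoefer et al. [HKLS26] study which order statistics make bounded-confidence dynamics on the line converge.

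The closest results in spirit characterize the ingredients that guarantee pure equilibria in other games. They concern cost functions in weighted congestion games [HK12], cost-sharing rules [GMW14], and resource graph games [HKM21], where interactions between resources must be linear and symmetric. In those models the players use common resources, and the strategy sets vary with the instance. Here the strategy space is fixed, and each agent sees a different local distribution. We know of no earlier characterization of stable local aggregation rules.

Our proofs use three classical ideas: balance in signed graphs [Har53], the duality between absence of arbitrage and prices, and Pexider's functional equation [Acz66].

## 2 Notation, Definitions and Preliminaries

Until Section 6, $(Z,d)$ is a finite metric space with $|Z|\ge2$ and least positive distance $d_{\min}$. It is a *line metric* if it embeds isometrically in $\mathbb R$. We fix $\alpha\in(1/2,1)$ and put $\lambda=\alpha/(1-\alpha)>1$.

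The universe is $U=\mathbb R^Z$ with the maximum norm, where $z\in Z$ is identified with $d(z,\cdot)$. If $f:Z\to\mathbb R$ is 1-Lipschitz and $K$ is large, then $s=f+K$ lies in $U\setminus Z$ and satisfies $d(s,z)=f(z)+K$ for all $z\in Z$. Additive constants do not affect incentives, so we may specify a point of $U$ by a 1-Lipschitz function. Distances and expected distances from points of any metric extension of $Z$ are 1-Lipschitz. Hence $U$ covers all metric universes and all random reports.

**Games and Rules.** An *undirected network* has rational tie strengths $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$ and $a_i=\sum_j a_{ij}>0$. The weights are $w_{ij}=a_{ij}/a_i$. As in [FF20], the network is *fully symmetric* if $w_{ij}=w_{ji}$ for all $i,j$.

Let $\Delta$ be the set of rational probability distributions on $Z$, and let $[z]$ be the point mass at $z$. A *rule* is a map $F:\Delta\to U$. After dividing by $1-\alpha$, the cost of agent $i$ is
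$$c_i=\lambda\, d(s_i,z_i)+d\big(z_i,F(\mu_i)\big),\qquad \mu_i=\sum_j w_{ij}[z_j].$$
A state is an *$\varepsilon$-equilibrium* if no agent can lower this cost by more than $\varepsilon$. The rule is *$\varepsilon$-stable* if every game on a finite undirected network, with any $s_i\in U$, has an $\varepsilon$-equilibrium. *Stable* means 0-stable.

**Pairs and Advantages.** A *pair* is an ordered pair $q=(q^+,q^-)$ of distinct strategies, and $\bar q=(q^-,q^+)$ is its reverse. The advantages of $q^+$ over $q^-$ under the reports $z$ and $F(\mu)$ are
$$g_q(z)=d(q^-,z)-d(q^+,z),\qquad \phi_q(\mu)=d(q^-,F(\mu))-d(q^+,F(\mu)).$$
We extend $g_q$ linearly to signed measures. Both advantages are at most $d(q^+,q^-)$ in absolute value, and
$$\phi_{yx}=-\phi_{xy},\qquad \phi_{xz}=\phi_{xy}+\phi_{yz}.\tag{1}$$
Put $\langle p,q\rangle=g_q(p^+)-g_q(p^-)$. This is symmetric in $p$ and $q$, and changes sign if one pair is reversed. We write $p\sim q$ if $\langle p,q\rangle>0$. Note that $q\sim q$.

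Let $H$ be the space of signed measures on $Z$ of total mass zero, with the Euclidean norm. The *rank* $r$ of $Z$ is the dimension of the span of the functionals $g_q$ on $H$. Equivalently, it is the rank of the matrix $(\langle p,q\rangle)$. If $d$ is the squared Euclidean distance on a point set, then $\langle p,q\rangle=2(p^+-p^-)\cdot(q^+-q^-)$, so $r$ is the affine dimension of the set. This gives the values quoted in Section 1.

**Tolerant and Lossless Rules.** A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. A rule is *$\omega$-tolerant* if
$$|\phi_q(\mu)-g_q(z)|\le\omega(1-\mu(z))\quad\text{for all }q,\mu,z.$$
It is *tolerant* if this holds for some modulus. A rule with reports in $Z$ is tolerant exactly when it reports $z$ whenever $\mu(z)$ is close enough to 1. The Fréchet median and mean, which minimize $\sum_z\mu(z)d(y,z)$ and $\sum_z\mu(z)d(y,z)^2$ over $y\in Z$, have this property.

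A rule is *lossless* if $\phi_q(\mu)=g_q(\mu)$ for all $q$ and $\mu$. An example is the average in $U$, namely $\mathrm{avg}(\mu)=\sum_y\mu(y)\,d(y,\cdot)$, whose distance from $z$ is $\sum_y\mu(y)d(y,z)$. Reporting a random neighbor, drawn according to the weights, is equivalent to it.

**Zealots and Switches.** Let $0\le\varepsilon<(\lambda-1)d_{\min}$. A *zealot* for $z$ has the preference function $d(z,\cdot)$. By the triangle inequality, she plays $z$ in every $\varepsilon$-equilibrium. We also need agents with two usable strategies.

**Lemma 1.** *For every pair $q$ and every $\theta$ with $|\theta|\le d(q^+,q^-)$, some preferred strategy forces an agent to behave as follows in every $\varepsilon$-equilibrium. She plays $q^+$ or $q^-$. She plays $q^+$ if $\phi_q(\mu_i)>\theta+\varepsilon$, and $q^-$ if $\phi_q(\mu_i)<\theta-\varepsilon$.*

*Proof.* Use the 1-Lipschitz function $f(z)=\min\{\theta/\lambda+d(z,q^+),\,d(z,q^-)\}$. Then $f(q^+)=\theta/\lambda$ and $f(q^-)=0$. Any other $z$ has $f(z)=f(y)+d(y,z)$ for some $y\in\{q^+,q^-\}$. Moving from $z$ to $y$ saves at least $(\lambda-1)d(y,z)>\varepsilon$. Finally, the cost of $q^-$ exceeds that of $q^+$ by $\phi_q(\mu_i)-\theta$. ∎

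We call this agent a *$q$-switch with threshold $\theta$*. She is also a $\bar q$-switch with threshold $-\theta$.

**Lemma 2.** *If $F$ is not stable, some game on a fully symmetric network has no equilibrium.*

*Proof.* Take a game without equilibrium. This property is witnessed by finitely many strict inequalities, so it survives small changes of the functions $d(s_i,\cdot)$. The 1-Lipschitz functions form a convex set with nonempty interior. Since $\Delta$ is countable, those that produce a tie for some $\mu$ lie in countably many hyperplanes. We may therefore assume that best responses are always unique.

Scale the strengths so that every $a_i$ is an integer. Replace $i$ by $a_i$ copies, and put weight $a_{ij}/(a_ia_j)$ between each copy of $i$ and each copy of $j$. These weights are symmetric and sum to 1 at each agent. All copies of $i$ see the same distribution, so they agree in any equilibrium. Their common strategies would form an equilibrium of the original game. ∎

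## 3 Existence of Pure Nash Equilibria

We begin with the two positive cases. The first uses the potential of [CKO18], and the second is the standard monotone iteration [Top79].

**Proposition 1.** *Every lossless rule is stable.*

*Proof.* A move by agent $i$ changes
$$\lambda\sum_j a_j\,d(s_j,z_j)+\sum_{j<l}a_{jl}\,d(z_j,z_l)$$
by $a_i$ times the change in her cost. Any minimizer is an equilibrium. ∎

**Proposition 2.** *If $Z$ is a line metric, the lower weighted median is stable.*

*Proof.* Assume $Z\subset\mathbb R$. The lower median is nondecreasing in each neighbor's strategy. For $x>y$, the difference $|x-z|-|y-z|$ is nonincreasing in $z$. Hence an agent's smallest best response is nondecreasing in her report. Start all agents at $\min Z$ and repeatedly apply smallest best responses simultaneously. The states are nondecreasing, so they reach an equilibrium. ∎

A rule that lets a single dissenter suppress the report can be stable for a different reason.

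**Proposition 3.** *Let $Z$ be a star with center $o$ and unit edges. The rule with $F([z])=z$ for all $z$, and $F(\mu)=o$ otherwise, is stable.*

*Proof.* Changing the report from $o$ to a leaf $x$ lowers the cost of $x$ by 1 and raises every other cost by 1. So if $b_i$ is a best response to $o$, then $b_i$ or $x$ is a best response to $x$.

Start each agent at $b_i$. Move an agent to a leaf $x$ whenever all her neighbors play $x$ and the move strictly helps her. Two adjacent agents playing the same leaf never move again. Thus each agent moves at most once, and a mover's report never changes afterwards. When the process stops, every agent plays a best response. ∎

A star with three leaves is not a line metric, so the next section does need tolerance.

## 4 Characterization of Stable Rules

The geometry of $Z$ enters through one lemma.

**Lemma 3.** *If $Z$ is not a line metric, then for every pair $q$ there is a chain $q=q_0\sim q_1\sim\dots\sim q_N=\bar q$.*

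*Proof.* Let $\approx$ be the equivalence relation generated by $\sim$. It is preserved by reversing both pairs. For distinct $x,y,z$,
$$\langle (x,y),(x,z)\rangle=d(x,y)+d(x,z)-d(y,z)\ge0.$$
Say that $x$ is *between* $y$ and $z$ if this is zero. At most one of three points is between the other two. If $x$ is not between $y$ and $z$, then $(x,y)\approx(x,z)$. If it is, then $(x,y)\sim(z,y)\sim(z,x)$. It follows that every pair is equivalent to $q$ or to $\bar q$.

Suppose $q\not\approx\bar q$. Writing $x>y$ for $(x,y)\approx q$ defines a tournament on $Z$. By the previous paragraph, $x$ is between $y$ and $z$ if and only if exactly one of $x>y$ and $x>z$ holds. In a directed triangle every point would be between the others, so the tournament is a linear order. The middle point of each triple is between the other two. Hence the distance from the least point embeds $Z$ isometrically in $\mathbb R$, a contradiction. ∎

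In Lemmas 4–7, $Z$ is not a line metric, and $F$ is $\omega$-tolerant and $\varepsilon$-stable. We allow $\varepsilon>0$ for use in Section 5. Let $\gamma$ be the least positive value of $\langle p,q\rangle$, and fix a rational $\rho\in(0,1/4)$ with $\omega(\rho)\le\gamma/4$. We assume that
$$0\le\varepsilon<(\lambda-1)d_{\min}\qquad\text{and}\qquad \kappa:=\frac{24\varepsilon}{\gamma\rho}<1.$$
Constants depend only on $Z$, $\alpha$ and $\omega$. Statements about what an agent plays refer to an arbitrary $\varepsilon$-equilibrium. Ties of strength zero are omitted, as are agents left without ties.

**Followers and Relays.** For $p\sim q$, a *$q$-follower of $p$* is a $q$-switch with threshold $(g_q(p^+)+g_q(p^-))/2$. If neighbors of total weight at least $1-\rho$ play $p^+$, then $\phi_q$ exceeds this threshold by at least $\gamma/4>\varepsilon$, so she plays $q^+$. Likewise, if such a weight plays $p^-$, she plays $q^-$.

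Let $E_q=\{p:p\sim q\}$. For $t\in\mathbb R^{E_q}$, put
$$t^\uparrow=\sum_p t_p[p^+],\qquad t^\downarrow=\sum_p t_p[p^-].$$

**Lemma 4.** *If $t\in\mathbb Q_{\ge0}^{E_q}$ and $\beta\in\mathbb Q_{\ge0}^Z$ together have mass 1, then $\phi_q(\beta+t^\uparrow)\ge\phi_q(\beta+t^\downarrow)-2\varepsilon$.*

*Proof.* Suppose not. Build a star whose center is a $q$-switch with threshold midway between the two values. Attach a zealot for each $z$ with strength $\beta(z)$, and a $p$-follower of $q$ for each $p\in E_q$ with strength $t_p$. If the center plays $q^+$, she sees $\beta+t^\uparrow$ and must play $q^-$. If she plays $q^-$, she sees $\beta+t^\downarrow$ and must play $q^+$. This contradicts $\varepsilon$-stability. ∎

Call $\mu,\nu\in\Delta$ *$q$-linked* if there are nonnegative rational $t,u,\beta$ with
$$\mu=\beta+t^\uparrow+u^\downarrow,\qquad \nu=\beta+t^\downarrow+u^\uparrow.\tag{2}$$
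In other words, one distribution arises from the other by simultaneous transfers of mass between strategies with different values of $g_q$. The triple $(t,u,\beta)$ is a *$q$-relay* if, in addition, $\phi_q(\mu)>\phi_q(\nu)+6\varepsilon$.

An agent *implements* this relay if she is a $q$-switch with threshold $\theta=(\phi_q(\mu)+\phi_q(\nu))/2$ and has the following neighbors:

- for each $p\in E_q$, *inputs*, which are $p$-switches of total weight $t_p$;
- for each $p\in E_q$, *outputs*, which are $p$-switches of total weight $u_p$;
- for each $z$, a zealot of weight $\beta(z)$.

Suppose every input plays the $+$ element of its pair. Whatever the outputs play, Lemma 4 shows that the agent's advantage is at least $\phi_q(\mu)-2\varepsilon>\theta+\varepsilon$. So she plays $q^+$. Likewise, she plays $q^-$ if every input plays its $-$ element. A relay thus passes a signal in one direction, although all ties are undirected.

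We first show that a signal can change its pair with almost no loss of tie strength.

**Lemma 5.** *Let $p\sim q$, and let $\eta\in[0,1-\kappa)$ be rational. There is a $p$-relay in which $t$ and $u$ are supported on $q$, with $t_q>0$ and $u_q=\eta t_q$.*

*Proof.* Put $t_q=\rho/2$, $u_q=\eta t_q$ and $b_j=\rho+j(t_q-u_q)$. Let $J$ be the first index with $b_J\ge1-\rho$, so that $b_J\le1$ and $J(t_q-u_q)\le1$. Let $\mu_j=b_j[q^+]+(1-b_j)[q^-]$.

By tolerance, $\phi_p(\mu_J)-\phi_p(\mu_0)\ge\gamma/2$. Hence some $j<J$ has
$$\phi_p(\mu_{j+1})-\phi_p(\mu_j)\ge\frac{\gamma}{2J}\ge\frac{\gamma\rho(1-\eta)}4>6\varepsilon.$$
Now (2) holds for $\mu=\mu_{j+1}$ and $\nu=\mu_j$, with $\beta=(b_j-u_q)[q^+]+(1-b_j-t_q)[q^-]\ge0$. ∎

**No Amplification.** The key step is that no combination of relays has substantially more output than input on every pair.

**Lemma 6.** *There are no finitely many $q$-relays $(t^e,u^e,\beta^e)$ and positive rationals $m_e$ such that $T=\sum_e m_et^e$ and $V=\sum_e m_eu^e$ satisfy $T_p<(1-\kappa)V_p$ for all $p\in E_q$.*

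*Proof.* Suppose they exist. Choose a rational $G>1$ with $GT_p<(1-\kappa)V_p$ for all $p$. Let $q_0,\dots,q_N$ be the chain of Lemma 3, and put $S=\sum_pV_p$. Since $V_q>0$, there is an integer $J\ge1$ with $G^JV_q\ge S\rho^{-N-1}$.

Introduce agents $R_{j,e}$ for $1\le j\le J$, agents $P_{j,p}$ for $0\le j\le J$ and $p\in E_q$, and agents $Q_1,\dots,Q_N$. Write $Q_0=P_{J,q}$. The table lists the ties. They are undirected, and the signal is meant to pass from the first column to the second.

| From | To | Strength | Range |
|---|---|---|---|
| $Q_N$ | $P_{0,p}$ | $V_p$ | |
| $P_{j-1,p}$ | $R_{j,e}$ | $G^jm_et^e_p$ | $1\le j\le J$ |
| $R_{j,e}$ | $P_{j,p}$ | $G^jm_eu^e_p$ | $1\le j\le J$ |
| $Q_{i-1}$ | $Q_i$ | $S\rho^{-(N-i+1)}$ | $1\le i\le N$ |

The agents have the following roles.

- $R_{j,e}$ implements the $e$-th relay. She has private zealots of strengths $G^jm_e\beta^e(z)$, so her total strength is $G^jm_e$.
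- Each $P_{j,p}\ne Q_0$ has input strength $G^jV_p$. Her output strength is $G^{j+1}T_p$ if $j<J$, and 0 if $j=J$. The ratio of output to input is below $1-\kappa$. With suitable private zealots, she implements the $p$-relay of Lemma 5 for this ratio.
- $Q_0$ is a $q$-follower of $q$. For $i\ge1$, $Q_i$ is a $q_i$-follower of $q_{i-1}$. Each of these agents has input strength at least $1/\rho$ times her remaining strength, so her inputs have weight at least $1-\rho$.

Since $q_N=\bar q$, agent $Q_N$ is a $q$-switch. Suppose she plays $q^+$. By induction on $j$, every $P_{j,p}$ plays $p^+$ and every $R_{j,e}$ plays $q^+$. Then each $Q_i$ plays $q_i^+$. In particular, $Q_N$ plays $\bar q^{\,+}=q^-$, a contradiction. The case in which she plays $q^-$ is symmetric. So the game has no $\varepsilon$-equilibrium, contrary to $\varepsilon$-stability. ∎

By duality, each advantage is now almost monotone in a single linear statistic.

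**Lemma 7.** *There are constants $b,C,\varepsilon_0>0$ such that the following hold for every pair $q$.*

*(a) Any $\mu,\nu\in\Delta$ with $\|\mu-\nu\|\le b\min_z\mu(z)$ are $q$-linked.*

*(b) If $\varepsilon\le\varepsilon_0$, there is a linear functional $\ell_q$ on $H$ of norm 1 such that, for all $q$-linked $\mu,\nu$,*
$$\ell_q(\mu-\nu)<-C\varepsilon\quad\Longrightarrow\quad\phi_q(\mu)\le\phi_q(\nu)+6\varepsilon.\tag{3}$$

*Proof.* (a) Define $\partial:\mathbb R^{E_q}\to H$ by $\partial\sigma=\sigma^\uparrow-\sigma^\downarrow$. We have $q\in E_q$, and every other strategy forms a pair of $E_q$, in some order, with $q^+$ or $q^-$. So $\partial$ is onto and has a rational right inverse.

Suppose $\partial\sigma=\mu-\nu$, with $\sigma$ rational and $\|\sigma\|_1\le\min_z\mu(z)$. Let $t$ and $u$ be the positive and negative parts of $\sigma$. Then (2) holds with $\beta=\mu-t^\uparrow-u^\downarrow\ge0$. This proves (a).

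(b) Consider the convex cone generated by the vectors $(1-\kappa)u-t$ of all $q$-relays. By Lemma 6 and density of the rationals, it misses the open positive orthant. Separation gives a unit vector $\pi\ge0$ whose inner product with every vector of the cone is nonpositive. Since $\|u\|_1\le1$, every $q$-relay satisfies
$$\pi\cdot(t-u)\ge-\kappa.\tag{4}$$

We show that $\pi$ is almost orthogonal to $\ker\partial$. Put $\delta=\rho/|Z|$ and $\mu^\pm=(1-\rho)[q^\pm]+\delta\sum_z[z]$. By tolerance, $\phi_q(\mu^+)-\phi_q(\mu^-)\ge\gamma/2$. Take an integer $J\ge2/\delta$ with $12\varepsilon J<\gamma$, and cut the segment from $\mu^-$ to $\mu^+$ into $J$ equal steps. Some step, say from $\nu$ to $\mu$, raises $\phi_q$ by more than $6\varepsilon$. For this step, $\min_z\mu(z)\ge\delta$, and $\mu-\nu=\partial\sigma_0$ for a rational $\sigma_0$ with $\|\sigma_0\|_1\le1/J$.

Let $\sigma\in\ker\partial$ be rational with $\|\sigma\|_1\le\delta/2$. The construction in (a) turns $\sigma_0+\sigma$ into a relay, so (4) gives
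$$\pi\cdot\sigma\ge-\kappa-1/J.$$
If $\varepsilon>0$ is small, take $J=\lfloor\gamma/(13\varepsilon)\rfloor$. If $\varepsilon=0$, let $J\to\infty$. In either case, the orthogonal projection $\pi'$ of $\pi$ on $\ker\partial$ has norm $O(\varepsilon)$.

Since $\pi-\pi'$ is orthogonal to $\ker\partial$, there is a functional $\ell$ on $H$ with $(\pi-\pi')\cdot\sigma=\ell(\partial\sigma)$ for all $\sigma$. For small $\varepsilon$ we have $\|\pi-\pi'\|\ge1/2$, so $\|\ell\|$ is at least a positive constant. By (4), the distributions of any relay satisfy
$$\ell(\mu-\nu)=(\pi-\pi')\cdot(t-u)\ge-O(\varepsilon).$$
Normalizing $\ell$ gives the contrapositive of (3). ∎

**Theorem 1.** *Let $Z$ be a finite metric space that is not a line metric, and let $\alpha\in(1/2,1)$. A tolerant rule $F:\Delta\to U$ is stable if and only if it is lossless. If it is not lossless, some game on a fully symmetric network has no pure equilibrium.*

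*Proof.* By Proposition 1 and Lemma 2, it suffices to show that a stable tolerant rule is lossless. Apply Lemma 7 with $\varepsilon=0$. Extend each $\ell_q$ to all signed measures by making it vanish on the uniform distribution. Then
$$\ell_q(\mu)<\ell_q(\nu)\quad\Longrightarrow\quad\phi_q(\mu)\le\phi_q(\nu)\tag{5}$$
for all $q$-linked $\mu,\nu$. By cutting a segment into short steps and using Lemma 7(a), we see that (5) also holds for all $\mu,\nu\in\Delta$ of full support.

*Step 1: the functionals $\ell_q$ are not all parallel.* We claim that
$$p\sim q\quad\Longrightarrow\quad\ell_q([p^+])>\ell_q([p^-]).\tag{6}$$
Suppose this fails. Choose $\mu',\nu'\in\Delta$ of full support with $\ell_q(\mu')<\ell_q(\nu')$. Apply (5) to $(1-\eta)[p^+]+\eta\mu'$ and $(1-\eta)[p^-]+\eta\nu'$, and let $\eta\to0$ through positive rationals. Tolerance gives $g_q(p^+)\le g_q(p^-)$, contradicting $p\sim q$.

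Suppose all the unit functionals $\ell_q$ were parallel. For $p\sim q$, both $\ell_p$ and $\ell_q$ are positive on $[p^+]-[p^-]$ by (6), so $\ell_p=\ell_q$. Lemma 3 would then give $\ell_q=\ell_{\bar q}$. But by (6), these two have opposite signs on $[q^+]-[q^-]$.

*Step 2: $\phi_q=g_q$ on distributions of full support.* Let $\Omega$ be the set of real distributions of full support. For $s$ in the open interval $\ell_q(\Omega)$, define
$$h_q(s)=\sup\{\phi_q(\mu):\mu\in\Delta\cap\Omega,\ \ell_q(\mu)<s\}.$$
This function is bounded and nondecreasing. By (5), every $\mu\in\Delta\cap\Omega$ satisfies
$$h_q(\ell_q(\mu))\le\phi_q(\mu)\le\lim_{s\downarrow\ell_q(\mu)}h_q(s).\tag{7}$$
By (7) and tolerance, $h_q$ is not constant.

Put $\Phi_q=h_q\circ\ell_q$. A monotone function has countably many discontinuities. So for almost every $\xi\in\Omega$, (7) gives $\phi_q(\mu)\to\Phi_q(\xi)$ as $\mu\to\xi$. Hence the functions $\Phi_q$ satisfy (1) almost everywhere. Derivatives below are in the sense of generalized functions.

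Suppose some $h_{xy}$ is not affine, and let $z\notin\{x,y\}$. If neither $\ell_{xz}$ nor $\ell_{zy}$ is parallel to $\ell_{xy}$, choose $v,v'\in H$ with
$$\ell_{xz}(v)=\ell_{zy}(v')=0,\qquad \ell_{xy}(v)=\ell_{xy}(v')=1.$$
Differentiating $\Phi_{xy}=\Phi_{xz}+\Phi_{zy}$ along $v$ and then along $v'$ gives $h_{xy}''=0$. Being monotone, $h_{xy}$ is then affine, a contradiction.

So one of $\ell_{xz},\ell_{zy}$ is parallel to $\ell_{xy}$. In either case, the same identity shows that $\Phi_{xz}$ has zero derivative along $H\cap\ker\ell_{xy}$. This holds for every $z\ne x$, and by (1) it then holds for every $\Phi_q$. Since no $h_q$ is constant, every $\ell_q$ is parallel to $\ell_{xy}$. This contradicts Step 1.

Thus every $h_q$ is affine. By (7), $\phi_q$ is affine on $\Delta\cap\Omega$. By tolerance, its limit at each vertex $[z]$ is $g_q(z)$. Therefore $\phi_q=g_q$ on $\Delta\cap\Omega$. By (5), $\ell_q$ is a positive multiple of $g_q$ on $H$.

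*Step 3: the remaining distributions.* Since $\phi_{\bar q}=-\phi_q$, it suffices to prove $\phi_q(\mu)\le g_q(\mu)$ for all $q=(x,y)$ and $\mu\in\Delta$. If $g_q(\mu)=d(x,y)$, this is the triangle inequality. Otherwise, some $z$ with $\mu(z)>0$ has $g_q(z)<g_q(x)$.

Let $\eta>0$ be small and rational. Obtain $\mu_1$ from $\mu$ by moving mass $\eta$ from $z$ to $x$. Obtain $\mu_2$ from $\mu_1$ by moving another $\eta$ from $z$ to $x$, and moving $\eta^2$ to each $z'\notin\{x,z\}$. Take this last mass from one of $x,z$ whose value of $g_q$ differs from $g_q(z')$.

For small $\eta$, both steps join $q$-linked distributions and strictly increase $g_q$. Moreover, $\mu_2$ has full support. By (5) and Step 2,
$$\phi_q(\mu)\le\phi_q(\mu_1)\le\phi_q(\mu_2)=g_q(\mu_2).$$
Letting $\eta\to0$ completes the proof. ∎

A lossless rule has infinitely many reports, since $g_q$ takes infinitely many values on $\Delta$. With Proposition 2, this gives the following.

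**Corollary 1.** *For a finite metric space $Z$ and $\alpha\in(1/2,1)$, the following are equivalent:*

1. *$Z$ is a line metric.*
2. *The Fréchet median is stable for some tie-breaking that depends only on $\mu$.*
3. *Some tolerant rule with finitely many reports is stable.*

## 5 Bounds on the Number of Reports

Off the line, a tolerant rule with finitely many reports can guarantee only approximate equilibria. We now determine the rate.

**Theorem 2.** *Let $Z$ be a finite metric space of rank $r$ and diameter $D$ that is not a line metric, and let $\alpha\in(1/2,1)$.*

*(a) For $0<\varepsilon\le1$, there is an $\varepsilon$-stable rule with $O(\varepsilon^{-r})$ reports that is $\omega$-tolerant for $\omega(t)=4Dt$.*

*(b) For every modulus $\omega$ there is $c>0$ such that, for all sufficiently small $\varepsilon>0$, every $\varepsilon$-stable $\omega$-tolerant rule has at least $c\,\varepsilon^{-r}$ reports.*

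*Proof.* (a) The vectors $\mathbf g(\mu)=(g_q(\mu))_q$ lie in a polytope of dimension $r$. Choose $O(\varepsilon^{-r})$ distributions, including all point masses, whose images form an $\varepsilon$-net in the maximum norm. Given $\mu$, report $\mathrm{avg}(\nu)$, where $\nu$ is a chosen distribution with $\mathbf g(\nu)$ nearest to $\mathbf g(\mu)$.

Every cost difference is within $\varepsilon$ of its lossless value. So the equilibrium of Proposition 1 is an $\varepsilon$-equilibrium. Since each $[z]$ was chosen,
$$\|\mathbf g(\nu)-\mathbf g([z])\|_\infty\le2\|\mathbf g(\mu)-\mathbf g([z])\|_\infty\le4D(1-\mu(z)).$$

(b) Suppose not. Then there are $\varepsilon_n\to0$ and $\varepsilon_n$-stable $\omega$-tolerant rules $F_n$ with $o(\varepsilon_n^{-r})$ reports. Let $\phi_q^n$ be their advantages and $\ell_q^n$ their functionals from Lemma 7.

*The limit rule.* Since $\Delta$ is countable, we may pass to a subsequence on which every $\phi_q^n(\mu)$ and every $\ell_q^n$ converges. Limits of 1-Lipschitz functions are 1-Lipschitz, so the limiting advantages belong to an $\omega$-tolerant rule $F$. In any fixed game, some state is an $\varepsilon_n$-equilibrium under $F_n$ for infinitely many $n$. That state is an equilibrium under $F$. So $F$ is stable, and Theorem 1 gives $\phi_q^n(\mu)\to g_q(\mu)$.

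By Lemma 7(a), there is a closed ball $B$ of distributions, centered at the uniform one, whose rational points are pairwise $q$-linked for every $q$. Thus, for large $n$ and all $\mu,\nu\in B\cap\Delta$,
$$\ell_q^n(\mu-\nu)<-C\varepsilon_n\quad\Longrightarrow\quad\phi_q^n(\mu)\le\phi_q^n(\nu)+6\varepsilon_n.\tag{8}$$
Letting $n\to\infty$ shows that $\lim_n\ell_q^n$ is a positive multiple of $g_q$ on $H$. After rescaling and changing $C$, we may assume $\ell_q^n\to g_q$ on $H$.

*Claim.* For each $q$, there are a ball $B'\subset B$ with the same center and a constant $K$ with the following property. For large $n$, if $\mu,\nu\in B'\cap\Delta$ and $F_n(\mu)=F_n(\nu)$, then $|\ell_q^n(\mu-\nu)|\le K\varepsilon_n$.

Let $q=(x,y)$ and pick a third strategy $z$. Use the indices $1,2,3$ for the pairs $(x,y),(y,z),(x,z)$, so that $\phi_3^n=\phi_1^n+\phi_2^n$.

The functionals $g_1,g_2$ are independent on $H$. Indeed, the matrix of $\langle\cdot,\cdot\rangle$ on their two pairs has diagonal entries $2d(x,y)$ and $2d(y,z)$. Its off-diagonal entry has absolute value $d(x,y)+d(y,z)-d(x,z)$. This is at most the smaller diagonal entry, and strictly less when the two are equal. So the determinant is positive.

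For large $n$, we can therefore choose convergent sequences $v_n,v_n'\in H$ with
$$(\ell_1^n,\ell_2^n)(v_n)=(3,-1),\qquad(\ell_1^n,\ell_2^n)(v_n')=(-3,2).$$
Then $\ell_3^n(v_n')\to-1$ and $g_3(v_n+v_n')\to1$.

Fix a small ball $B'$ and a small constant $\eta>0$. If no $K$ works, then along a subsequence there are $\mu_n,\nu_n\in B'\cap\Delta$ with the same report and
$$\tau_n:=\ell_1^n(\nu_n-\mu_n)/10,\qquad \tau_n/\varepsilon_n\to\infty.$$
Start at $(\mu_n+\nu_n)/2$, and alternately add $\tau_nv_n$ and $\tau_nv_n'$, each $J_n=\lceil\eta/\tau_n\rceil$ times. The number $\tau_n$ is at most a constant times the radius of $B'$. So if $B'$ and $\eta$ were chosen small enough, this walk stays in the interior of $B$. All uses of (8) below have strict slack, so we may perturb the points of the walk to rational ones.

At every point $\xi$ of the walk, $\ell_1^n(\xi-\mu_n)$ is $5\tau_n$ or $8\tau_n$. Comparing $\xi$ with $\mu_n$ and with $\nu_n$ in (8) shows that $\phi_1^n(\xi)$ is within $6\varepsilon_n$ of $\phi_1^n(\mu_n)=\phi_1^n(\nu_n)$. We now bound each kind of step, for large $n$.

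- A step $\tau_nv_n$ lowers $\ell_2^n$ by $\tau_n$. It raises $\phi_2^n$ by at most $6\varepsilon_n$, and hence raises $\phi_3^n$ by at most $18\varepsilon_n$.
- A step $\tau_nv_n'$ lowers $\ell_3^n$ by at least $\tau_n/2$. It raises $\phi_3^n$ by at most $6\varepsilon_n$.

The total rise of $\phi_3^n$ is therefore at most $24\varepsilon_nJ_n$, which tends to 0.

On the other hand, $g_3$ rises by at least $\eta/2$ along the walk. Pass to a subsequence on which its first and last points converge, to $\xi$ and $\xi'$. Fix $\zeta,\zeta'\in B\cap\Delta$ with
$$g_3(\xi)<g_3(\zeta)<g_3(\zeta')<g_3(\xi').$$
By (8), for large $n$ the total rise of $\phi_3^n$ is at least $\phi_3^n(\zeta')-\phi_3^n(\zeta)-12\varepsilon_n$. This tends to $g_3(\zeta')-g_3(\zeta)>0$. The contradiction proves the claim.

*Counting reports.* Choose pairs $q_1,\dots,q_r$ whose functionals $g_{q_i}$ are independent on $H$. Take $B'$ and $K$ that work for all of them. The maps $(\ell_{q_1}^n,\dots,\ell_{q_r}^n)$ converge to a surjection $H\to\mathbb R^r$. So for large $n$, the image of $B'$ (translated to the origin) contains a cube of fixed size. Hence $B'$ contains $\Omega(\varepsilon_n^{-r})$ rational points, any two of which differ by more than $K\varepsilon_n$ under some $\ell_{q_i}^n$. By the claim, they receive distinct reports. This contradicts the choice of $F_n$. ∎

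## 6 $k$-Approval Voting Game

In the voting game of [FF20], $Z$ consists of the $k$-subsets of $m>k\ge1$ candidates, viewed as 0/1 vectors and called *ballots*. The universe is $U=\{s\in[0,1]^m:\sum_js(j)=k\}$, and $d$ is the squared Euclidean distance. This is not a metric universe, so it needs a separate argument.

All ballots have the same norm. Hence a best response to a report $y\in Z$ consists of $k$ candidates with the highest *scores* $\lambda s_i(j)+y(j)$. Similarly, a Fréchet median consists of $k$ candidates with the highest weighted approval. For $\alpha\in(1/2,1)$, an agent with $s_i\in Z$ is a zealot for $s_i$. We write $K+a$ for $K\cup\{a\}$.

**Lemma 8.** *Let $\alpha\in(1/2,1)$, let $|K|=k-1$, and let $a,b\notin K$ be distinct. Let $y,y'\in Z$ satisfy $y(a)-y(b)>y'(a)-y'(b)$. There is $s\in U$ whose best response to every ballot is unique and lies in $\{K+a,K+b\}$, and which answers $y$ with $K+a$ and $y'$ with $K+b$.*

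*Proof.* Either $y'(b)-y'(a)=1$ or $y(a)-y(b)=1$. By symmetry, assume the former. Choose $\eta$ with
$$(\lambda-1)/2<\lambda\eta<\min\{\lambda-1,\lambda/2\}.$$
Let $s$ be 1 on $K$, $1-\eta$ at $a$, $\eta$ at $b$, and 0 elsewhere.

Under any report, members of $K$ score at least $\lambda$, and $b$ scores less than $\lambda$. Candidate $a$ scores more than 1, and candidates outside $K\cup\{a,b\}$ score at most 1. So the best response is $K$ together with the better of $a$ and $b$. Since $0<\lambda(1-2\eta)<1$, these two never tie, and $b$ wins exactly when the report contains $b$ but not $a$. This holds for $y'$ and fails for $y$. ∎

The map $s\mapsto\mathbf 1-s$ preserves distances and exchanges $k$ with $m-k$. For $m\ge3$, we may therefore assume $m\ge k+2$. Fix a set $K$ of size $k-1$ and three candidates $a,b,c\notin K$. Put $A=K+a$, $B=K+b$ and $C=K+c$.

**Theorem 3.** *Let $m\ge3$, $1\le k<m$ and $\alpha\in(1/2,1)$. For every rule $F:\Delta\to Z$ with $F([z])=z$ for all $z$, some $k$-approval game on the unweighted 4-cycle has no pure equilibrium.*

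*Proof.* Suppose all these games have equilibria. Write $x\circ z=F(\tfrac12[x]+\tfrac12[z])$. Fix a ballot $z$, and put $y=A\circ z$, $y'=B\circ z$ and $v=y-y'$. We claim that $v(a)\ge v(j)$ for every candidate $j$.

Suppose $v(j)>v(a)$, and let $K'$ be a $(k-1)$-set avoiding $a$ and $j$. Using Lemma 8, populate the cycle as follows.

- Two opposite vertices hold identical agents, who answer $y$ with $K'+j$ and $y'$ with $K'+a$.
- The third vertex holds an agent who answers $K'+a$ with $A$ and $K'+j$ with $B$.
- The fourth vertex holds a zealot for $z$.

The identical agents receive the same report, so they agree in any equilibrium. If they play $K'+a$, the third agent plays $A$, and they receive $y$ and deviate. If they play $K'+j$, the third agent plays $B$, and they receive $y'$ and deviate. This proves the claim.

A nonzero difference of two ballots has an entry equal to 1. Therefore
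$$A\circ z\ne B\circ z\quad\Longrightarrow\quad a\in A\circ z\ \text{ and }\ a\notin B\circ z.\tag{9}$$
The same holds for every ordered pair of the ballots $A,B,C$.

Taking $z=B$ in (9) shows that $A\circ B\ne B$ implies $a\in A\circ B$. Taking $z=A$ shows that $A\circ B\ne A$ implies $a\notin A\circ B$. Hence $A\circ B\in\{A,B\}$. By symmetry, each of the three pairwise contests among $A,B,C$ is won by one of its two participants.

If $B\circ A=A$, then $b\notin B\circ A$. Applying (9) to $B$ and $C$ with $z=A$ gives $C\circ A=A$. By symmetry, each of the three ballots wins either both of its contests or neither. The total number of wins is then even, but it equals three. ∎

Anonymity is needed in Theorem 3. Suppose each agent is told the strategy of her strongest neighbor, with equal strengths resolved by smallest index. On an undirected network, following these pointers strictly increases $(a_{ij},-i-j)$ lexicographically until an edge is reversed. So all their cycles have length two. Each mutual pair plays a two-agent potential game, and the other agents can then best respond in order.

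For the Fréchet median, however, non-anonymous tie-breaking does not help. The next theorem answers the existence question posed in [FF20, Section 6].

**Theorem 4.** *Let $1\le k<m$ and $\alpha\in[0,1]$. Every $k$-approval game with the Fréchet median has a pure equilibrium if and only if $m=2$, $\alpha\le1/2$ or $\alpha=1$. In all other cases, one game on the unweighted graph $K_{7,7}$ has no pure equilibrium under any tie-breaking.*

*Proof.* Existence for $m=2$ and all $\alpha$ is noted in [FF20, Section 6]. If $\alpha=1$, the agents ignore their reports. If $\alpha\le1/2$, then $\lambda\le1$, so the members of a report score at least as much as all other candidates. Every consensus is then an equilibrium.

Let $m\ge3$ and $\alpha\in(1/2,1)$, and use Lemma 8. On the left side of $K_{7,7}$, place seven agents who choose between $A$ and $B$, answering $C$ with $A$ and $B$ with $B$. On the right side, place three zealots for $B$, two zealots for $C$, and two flexible agents. The flexible agents choose between $A$ and $C$, answering $A$ with $A$ and $B$ with $C$.

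In an equilibrium, the seven left agents play $A$ or $B$, so their median is unique. The flexible agents therefore agree, and there are two cases.

- If they play $A$, the right side has two ballots $A$, three ballots $B$ and two ballots $C$. Its unique median is $B$. All left agents play $B$, and the flexible agents deviate to $C$.
- If they play $C$, the unique median of the right side is $C$. All left agents play $A$, and the flexible agents deviate to $A$.

So there is no equilibrium. ∎

Theorem 3 needs no tolerance, while Proposition 3 shows that Theorem 1 does. We leave open which finite metric spaces admit a stable unanimous rule $\Delta\to Z$ when tolerance is not required.
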